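\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\re}{\operatorname{Re}}
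\newcommand{\im}{\operatorname{Im}}
\newcommand{\go}[1]{\xrightarrow{\,#1\,}}

\begin{document}

\title[The NLS--KdV system with one real control]{Small-time global exact controllability of a cubic Schr\"odinger--KdV system with a single real control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Schr\"odinger--KdV system, small-time global controllability, indirect control, Bourgain spaces, Miura transform}

\begin{abstract}
We study a cubic Schr\"odinger equation and a Korteweg--de Vries equation on the circle, coupled by linear terms of first order. Capistrano-Filho and Pampu controlled this system in $L^2\times L^2$ with a localized force in each equation, in a time depending on the size of the data. We prove that, if the cubic coefficient is not zero, one real control supported in an arbitrary nonempty open set joins any two states with the same long-wave mean, in any prescribed time. The state space is $H^{\sigma+2}\times H^{\sigma}$ when the control acts on the long wave, and $H^{\sigma}\times H^{\sigma+2}$ when it acts on the real part of the short wave, where $\sigma\ge0$. These spaces are optimal for controls in $L^2_tH^\sigma_x$. With a control in each equation, the result holds in $L^2\times L^2$.
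\end{abstract}
\maketitle

\section{Introduction}

\subsection{Setting of the problem}
Let $\T=\R/2\pi\mathbb Z$ and $\beta,\mu\in\R$. This article deals with the NLS--KdV system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
i\partial_tu+\partial_x^2u=i\partial_xv+\beta|u|^2u+f,&(x,t)\in\T\times(0,T),\\
\partial_tv+\partial_x^3v+\mu\partial_xv+v\partial_xv=\re(\partial_xu)+g,&(x,t)\in\T\times(0,T),\\
(u,v)(x,0)=(u_0(x),v_0(x)),&x\in\T,
\end{array}\right.
\end{equation}
for a complex short wave $u$ and a real long wave $v$. The forces $f$ and $g$ are supported in a nonempty open set $\omega\subset\T$. We write $[\phi]=\frac1{2\pi}\int_\T\phi\,dx$ and always require $[g]=0$, so that $[v]$ is conserved.

Capistrano-Filho and Pampu \cite{CP} studied \eqref{sys} as a model for the interaction of capillary-gravity waves. They showed that two localized dampings give exponential decay, and deduced the following statement \cite[Theorem 1.3]{CP}. For each $R_0$ there is a time $T(R_0)$ in which any two states of $L^2\times L^2$, of norm at most $R_0$ and with the same $[v]$, can be joined by means of a complex control $f$ and a real control $g$. They point out in \cite[Section 6.1]{CP} that their method cannot dispense with either control. This leaves two questions.

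\medskip
\noindent\textbf{Control problems:} \emph{Can large states of \eqref{sys} be controlled from only one of the equations? Can this be done in an arbitrarily short time?}
\medskip

For $\beta\ne0$ we answer both positively, with a single real control, in the Sobolev spaces dictated by the coupling.

\subsection{Known results}
We recall only the works closest to ours.

\subsubsection{KdV equation}
Local exact controllability on $\T$ by a localized force of mean zero is due to Russell and Zhang \cite{RZ}. Laurent, Rosier and Zhang \cite{LRZ} reached large data in large time through stabilization. On an interval, Chapouly \cite{Ch} obtained global controllability in any time by adding to two boundary controls a force which is constant in space. That force is not localized.

\subsubsection{NLS equation}
For the cubic equation, large data were controlled in large time by Dehman, G\'erard and Lebeau \cite{DGL} on compact surfaces, under geometric and unique continuation assumptions, and by Laurent \cite{La} on $\T$. Recently Niu and Xiang \cite{NX} proved small-time global exact controllability in $L^2(\T)$ with a localized complex force. Their theorem does not apply to \eqref{sys} equation by equation, since the large waves that it uses would act on the other component.

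\subsubsection{Coupled systems}
Araruna, Cerpa, Mercado and Santos \cite{ACMS} treated a \emph{linear} Schr\"odinger--KdV system on an interval, with couplings of order zero. They obtained null controllability with one complex control or with two real ones. For nonlinear systems of KdV type, \cite{CCC} gives local null controllability of three equations with two controls, and \cite{CG} gives global controllability in large time with a control in each equation. For the nonlinear system \eqref{sys} we know of no earlier result with one control, even for small data, nor of a large-data result in small time.

\subsection{Main results}
Let $H^s_0$ be the space of real functions in $H^s(\T)$ with mean zero. Throughout the paper,
\begin{equation}\label{ks}
k\ge0,\qquad s\ge0,\qquad |k-s|\le2 .
\end{equation}
In this range \eqref{sys} is globally well posed in $H^k\times H^s$ (Theorem \ref{thm:wp}). Our main result is the following.

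\begin{theorem}\label{thm:main}
Let $\beta\neq0$, $\mu\in\R$ and $T>0$, let $\omega\subset\T$ be nonempty and open, and assume \eqref{ks}. Let $(u_0,v_0)$ and $(u_1,v_1)$ belong to $H^k(\T;\CC)\times H^s(\T;\R)$, with $[v_0]=[v_1]$. Then there are real-valued functions
\[
h\in C([0,T];H^k),\qquad g\in C([0,T];H^s_0),
\]
compactly supported in $\omega\times(0,T)$, such that the solution of \eqref{sys} with $f=ih$ satisfies $(u,v)(T)=(u_1,v_1)$. Moreover,
\begin{itemize}
\item[(a)] if $k=s+2$, one can take $h=0$;
\item[(b)] if $s=k+2$, one can take $g=0$.
\end{itemize}
\end{theorem}

For $k=s=0$ this replaces the time $T(R_0)$ of \cite{CP} by an arbitrary one. (In \cite{CP} the second force has the form $G\phi=\varphi\,(\phi-\int_\T\varphi\phi)$, with $\varphi$ smooth and positive on $\omega$. So does ours, because $g=G(g/\varphi)$.) In case (a) the Schr\"odinger equation carries no control at all. The gap of two derivatives in (a) and (b) cannot be avoided.

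\begin{corollary}\label{cor:reach}
Let $\beta\ne0$, $\sigma\ge0$ and $T>0$. The set of states reachable from $(0,0)$ at time $T$ by forces supported in $\omega$ is exactly
\begin{itemize}
\item[(a)] $H^{\sigma+2}\times H^\sigma_0$, if $f=0$ and $g\in L^2(0,T;H_0^\sigma)$;
\item[(b)] $H^{\sigma}\times H^{\sigma+2}_0$, if $g=0$ and $f\in L^2(0,T;H^\sigma)$, whether $f$ is complex or purely imaginary.
\end{itemize}
\end{corollary}

Theorem \ref{thm:main} fails for $\beta=0$, since then $[\im u]$ is conserved when $h$ is real, and $[u]$ is conserved when $h=0$. It has the following substitute.

\begin{theorem}\label{thm:zero}
For $\beta=0$, Theorem \ref{thm:main} holds provided that $h$ is allowed to be complex and that, in (a), one also assumes $[u_0]=[u_1]$.
\end{theorem}

\subsection{Heuristic and outline}
The control reaches the three real unknowns $v$, $\re u$, $\im u$ one after another.
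\begin{itemize}
\item The control $g$ emits a wave train of frequency $N$ and amplitude $6Na(t)$. As $N\to\infty$, this train acts outside $\omega$ like the spatially constant force $-3(a^2)'$. The resulting mean flow carries $v$ through $\omega$, which lets us reset $v$ almost instantly.
\item The long wave then serves as a distributed control for $\re u$, through the term $\partial_xv$.
\item The cubic term produces the remaining directions.
\end{itemize}
This gives approximate controllability between smooth states. The main difficulty is the stability of the wave train, for which the usual energy estimate loses a factor $e^{CN^2}$. We obtain a bound uniform in $N$ from the Miura transform \cite{Mi}, Kato's exponential weight \cite{Ka}, and a normal form for the coupling. Exact controllability then follows from two further facts: every state can be steered to a smooth one, and the set reachable from zero has an interior point.

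Several ideas come from earlier work. Flushing by a mean flow is Coron's return method \cite{Co}, used for KdV in \cite{Ch}. Transport generated by a high-frequency wave, and the scheme ``regularize, approximate, control locally'', appear for NLS in \cite{NX}. New directions are generated by the saturation method of Agrachev and Sarychev \cite{AS}, in the scaling form of \cite{GHM}. We trade one control for another algebraically, in the spirit of Coron and Lissy \cite{CL}, and recover the directions missed by the linearization through a power series expansion, as Coron and Cr\'epeau do in \cite{CC}.

Section \ref{sec:est} contains the estimates in Bourgain spaces, and Section \ref{sec:wp} the Cauchy theory. Approximate controllability is proved in Section \ref{sec:app} and the main results in Section \ref{sec:exact}. Section \ref{sec:comm} discusses stabilization by one feedback and some open questions. Appendix \ref{app:train} constructs the wave train, and Appendix \ref{app:uc} proves a unique continuation property.

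\section{Fourier restriction estimates}\label{sec:est}

\subsection{Definitions and notations}
Subtracting $[v_0]$ from $v$ only changes $\mu$, so we assume $[v]=0$. The state space is the real Hilbert space $\cH=\cH^{k,s}=H^k\times H^s_0$. With $z=(u,v)$, $f=ih$ and $c=(h,g)$, the system reads
\begin{equation}\label{abs}
z_t=\cA z+\cN(z)+c,
\end{equation}
where
\[
\cA z=(iu_{xx}+v_x,\ -v_{xxx}-\mu v_x+\re u_x),\qquad \cN(z)=(-i\beta|u|^2u,\ -vv_x).
\]
The operator $\cA$ commutes with $\partial_x$ and is skew-adjoint for $\langle z,z'\rangle=\int_\T(\re(u\overline{u'})+vv')\,dx$. We put $\cD=\partial_t+\partial_x^3+\mu\partial_x$. We write $\|\cdot\|_\sigma$ for the norm of $H^\sigma$ or $H^\sigma\times H^\sigma$, $\mathbb P_R$ for the projection on the frequencies $|n|\le R$, and $\partial_x^{-1}$ for the multiplier with symbol $(in)^{-1}1_{n\ne0}$.

After shrinking and translating $\omega$, we may suppose that $\omega=(-2\ell,2\ell)$ with $0<\ell<1$. Fix a real $\eta\in C_c^\infty(-\ell,\ell)$ with $[\eta]=1$, and set
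\[
J=[\ell,2\pi-\ell],\qquad \Pi\phi=\phi-[\phi]\eta .
\]
Thus $\Pi\phi$ has mean zero and equals $\phi$ on $J$. We also fix a linear extension operator $\mathsf E$ from $J$ to $\T$, which preserves real functions and is bounded on every $H^\sigma$, $\sigma\ge0$.

Three phases will occur: $\psi_{\Ai}(n)=n^3-\mu n$ and $\psi_\pm(n)=\mp n^2$. For $\iota\in\{\Ai,+,-\}$ let $L_\iota=\langle\lambda-\psi_\iota(n)\rangle$. In terms of the space-time Fourier transform $\hat w(n,\lambda)$, define
\begin{gather*}
\|w\|_{X_\iota^{\sigma,b}}=\|\langle n\rangle^\sigma L_\iota^b\hat w\|_{\ell^2_nL^2_\lambda},\qquad
\|w\|_{X^\sigma_\iota}=\|w\|_{X_\iota^{\sigma,1/2}}+\|\langle n\rangle^\sigma\hat w\|_{\ell^2_nL^1_\lambda},\\
\|w\|_{Z^\sigma_\iota}=\|w\|_{X_\iota^{\sigma,-1/2}}+\|\langle n\rangle^\sigma L_\iota^{-1}\hat w\|_{\ell^2_nL^1_\lambda}.
\end{gather*}
A subscript $T$ denotes restriction to $[0,T]$. Complex conjugation exchanges the indices $+$ and $-$ and preserves $\Ai$.

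\subsection{Decoupling}
Choose $n_0\ge1$ such that $\psi_\Ai(n)+n^2\ne0$ for $|n|>n_0$. Let $K$ be the multiplier whose symbol vanishes for $|n|\le n_0$ and equals
\[
\frac{n}{\psi_\Ai(n)+n^2}=n^{-2}+O(|n|^{-3})\qquad\text{for }|n|>n_0.
\]
We introduce the unknowns
\[
(U,V)=\Lambda z:=(u-Kv,\ v+\re Ku).
\]
Let $\cA_0(U,V)=(iU_{xx},-V_{xxx}-\mu V_x)$. Since $K(-\partial_x^3-\mu\partial_x-i\partial_x^2)=(1-\mathbb P_{n_0})\partial_x$, equation \eqref{abs} becomes
\begin{equation}\label{nf}
(\partial_t-\cA_0)\Lambda z=\cB z+\Lambda(\cN(z)+c),
\end{equation}
where
\[
\cB z=(\mathbb P_{n_0}v_x-K\re u_x,\ \mathbb P_{n_0}\re u_x+\re Kv_x)
\]
maps $\cH^{k,s}$ into $\cH^{k+1,s+1}$. On real functions, $\re K^2$ is a nonnegative multiplier of order $-4$. With $M=(1+\re K^2)^{-1}$ we find
\begin{equation}\label{inv}
v=MV+v_++\overline{v_+},\qquad v_+=-\tfrac12MKU,\qquad u=U+Kv .
\end{equation}
By \eqref{ks}, $\Lambda$ is therefore an isomorphism of $\cH$.

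For pairs whose second component is real with mean zero, we define
\[
\|z\|_{\cX^{k,s}_T}=\|\Lambda z\|_{X^k_{+,T}\times X^s_{\Ai,T}},\qquad
\|F\|_{\cZ^{k,s}_T}=\|\Lambda F\|_{Z^k_{+,T}\times Z^s_{\Ai,T}} .
\]
Any two phases differ by $O(\langle n\rangle^3)$, so $K$ maps $X^0_\iota$ to $X^0_{\iota'}$ for all $\iota,\iota'$. Hence $\cX_T^{0,0}$ is the usual class $X^0_{+,T}\times X^0_{\Ai,T}$, which is the one used in \cite{CP}.

\subsection{Linear estimates}
We use the following standard facts \cite{Bo,CKSTT,Tao}. One has $X^\sigma_{\iota,T}\subset C([0,T];H^\sigma)$ and $X_\iota^{\sigma,-3/8}\subset Z^\sigma_\iota$. For $0<T\le1$ and $\chi\in C_c^\infty(\R)$,
\begin{gather}
\|w\|_{X^\sigma_{\iota,T}}\lesssim\|w(0)\|_\sigma+\|w_t-i\psi_\iota(-i\partial_x)w\|_{Z^\sigma_{\iota,T}},\label{duh}\\
\|\chi(t/T)w\|_{X^\sigma_\iota}+T^{-1/32}\|\chi(t/T)w\|_{X_\iota^{\sigma,7/16}}\lesssim\|w\|_{X^\sigma_\iota},\label{cut}\\
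X_\iota^{0,3/8}\subset L^4(\T\times\R),\qquad L^{4/3}(\T\times\R)\subset X_\iota^{0,-3/8}.\label{L4}
\end{gather}
The first bound in \eqref{cut} is uniform in $T$ because $\chi(\cdot/T)$ is bounded in the algebra $H^{1/2}\cap\mathcal FL^1$.

\begin{lemma}\label{lem:comp}
Let $\alpha\in C^\infty(\T\times[0,T])$. Multiplication by $\alpha$ is compact from $X^\sigma_{\iota,T}$ to $Z^{\sigma+d}_{\iota',T}$ in each of the following cases:
\begin{itemize}
\item[(i)] $d<0$;
\item[(ii)] $d\le0$, and either $\iota\ne\iota'$ or $[\alpha(t)]=0$ for all $t$;
\item[(iii)] $d\le1$, and exactly one of $\iota,\iota'$ is $\Ai$.
\end{itemize}
It is also bounded from $X^{\sigma+1}_{\Ai,T}$ to $X^\sigma_{\Ai,T}$.
\end{lemma}

\begin{proof}
Extend $\alpha$ with compact support in time and write $\alpha=\sum_j\alpha_j(t)e^{ijx}$. The norm of multiplication by $\alpha_j$ decays rapidly in $j$. On the frequencies $|n|\ge R$, multiplication by $e^{ijx}$ maps $X_\iota^{\sigma,3/8}$ to $X_{\iota'}^{\sigma+d,-3/8}$ with norm at most
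\[
C\langle j\rangle^{C}\sup_{|n|\ge R}\langle n\rangle^d\langle\psi_{\iota'}(n+j)-\psi_\iota(n)\rangle^{-3/8}.
\]
In the three cases, for those $j$ with $\alpha_j\neq0$, this quantity is polynomially bounded in $j$ and tends to $0$ as $R\to\infty$. In (iii) we use that the difference of the phases has size $|n|^3$ for $|n|\gg\langle j\rangle$. On bounded frequencies, compactness follows from Rellich's theorem in time. The last assertion follows from $|\psi_\Ai(n+j)-\psi_\Ai(n)|\lesssim\langle j\rangle^3\langle n\rangle^2$.
\end{proof}

\subsection{Nonlinear estimates}
\begin{proposition}\label{prop:nl}
Assume \eqref{ks} and $0<T\le1$. For $z_j=(u_j,v_j)$,
\begin{align*}
\|(u_1\overline{u_2}u_3,0)\|_{\cZ_T^{k,s}}&\lesssim T^{1/32}\sum_{j=1}^3\|z_j\|_{\cX_T^{k,s}}\prod_{j'\ne j}\|z_{j'}\|_{\cX_T^{0,0}},\\
\|(0,\partial_x(v_1v_2))\|_{\cZ_T^{k,s}}&\lesssim T^{1/32}\big(\|z_1\|_{\cX_T^{k,s}}\|z_2\|_{\cX_T^{0,0}}+\|z_1\|_{\cX_T^{0,0}}\|z_2\|_{\cX_T^{k,s}}\big).
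\end{align*}
\end{proposition}

\begin{proof}
We split each factor according to \eqref{inv}, extend the pieces and cut them off in time. We may then assume that their Fourier transforms are nonnegative. In every bound below, one piece is measured in a space $X^{\sigma,b}_\iota$ with $b\le7/16$, and \eqref{cut} gives the power of $T$.

As $s+2\ge k$, each $u_j$ is a sum of elements of the spaces $X^k_\iota$. Put the weight $\langle n\rangle^k$ on the factor of highest frequency. By H\"older's inequality and \eqref{L4}, the product is bounded in $Z^k_\iota$ for every $\iota$. Since $k\ge s-2$, the first estimate follows.

For the second, let $n=n_1+n_2$ be the frequencies involved. We have $nn_1n_2\neq0$, and by symmetry we may assume $|n_2|\le|n_1|$. The possible phases and regularities of the output and of the two inputs are
\begin{gather*}
(\psi,\sigma)\in\{(\psi_\Ai,s),(\psi_+,k-2)\},\\
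(\psi_1,\sigma_1)\in\{(\psi_\Ai,s),(\psi_\pm,k+2)\},\qquad
(\psi_2,\sigma_2)\in\{(\psi_\Ai,0),(\psi_\pm,2)\}.
\end{gather*}
Set
\[
m=|n|\langle n\rangle^\sigma\langle n_1\rangle^{-\sigma_1}\langle n_2\rangle^{-\sigma_2},\qquad \Omega=\psi(n)-\psi_1(n_1)-\psi_2(n_2).
\]
Since $\sigma\le s\le\sigma_1$, we have $m\lesssim|n|\langle n_2\rangle^{-\sigma_2}$. We claim that
\begin{equation}\label{dich}
m\lesssim1\qquad\text{or}\qquad|\Omega|\gtrsim n^2 .
\end{equation}
The first alternative holds if $n$ is bounded, if $\psi$ and $\psi_1$ are both quadratic, or if $\psi_2$ is quadratic and $n_2^2\ge|n|$. Exclude these cases. If $\psi_2$ is quadratic, then $|\psi_2(n_2)|<|n|$. On the other hand $|\psi(n)-\psi_1(n_1)|\gtrsim n^2$, because $0<|n-n_1|<|n|^{1/2}$ and at least one of these two phases is cubic. If $\psi_2=\psi_\Ai$, then $\Omega$ is one of
\[
3nn_1n_2,\qquad n_1(n^2+nn_2+n_2^2-\mu\pm n_1),\qquad -n(n_1^2-n_1n_2+n_2^2-\mu+n).
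\]
Here $n^2+nn_2+n_2^2\ge n_1^2/4$ and $n_1^2-n_1n_2+n_2^2\ge n^2/4$. This proves \eqref{dich}.

Let $w_1,w_2$ be the two pieces with the weights $\langle n_j\rangle^{\sigma_j}$ included, and let $L,L_1,L_2$ be the modulations of the output and of the inputs. Where $m\lesssim1$ we use $L^4\cdot L^4\subset L^2$. Elsewhere $m^2\lesssim n^2\lesssim\max(L,L_1,L_2)$. If the maximum is $L_1$ or $L_2$, we use $L^2\cdot L^4\subset L^{4/3}$ and \eqref{L4}. If it is $L$, the $X^{\sigma,-1/2}$ part of the norm is again controlled by $L^4\cdot L^4\subset L^2$. For the remaining part, $mL^{-1}\lesssim|n|^{-3/4}L_1^{-1/8}$. The Cauchy--Schwarz inequality in $n_1$ bounds it by
\[
\||n|^{-3/4}\|_{\ell^2(n\neq0)}\,\|L_1^{-1/8}\hat w_1\|_{\ell^2L^1}\|\hat w_2\|_{\ell^2L^1}\lesssim\|L_1^{7/16}\hat w_1\|_{\ell^2L^2}\|\hat w_2\|_{\ell^2L^1}.\qedhere
\]
\end{proof}

\section{Existence and stability of solutions}\label{sec:wp}

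\begin{theorem}\label{thm:wp}
Let $\beta,\mu\in\R$ and $T>0$, and assume \eqref{ks}. For $z_0\in\cH$ and $c\in L^2(0,T;\cH)$, equation \eqref{abs} has a solution $z\in\cX^{k,s}_T\subset C([0,T];\cH)$ with $z(0)=z_0$, which is unique in $\cX^{0,0}_T$. The map $(z_0,c)\mapsto z$ is of class $C^\infty$. If $z_0$ and $c$ are smooth functions, so is $z$.
\end{theorem}

\begin{proof}
We solve \eqref{nf} by Duhamel's formula. The term $\cB z$ is bounded in $L^2(0,T;\cH)$ by $CT^{1/2}\|z\|_{\cX_T^{k,s}}$. Proposition \ref{prop:nl} gives multilinear bounds for the norm $\|\cdot\|_{\cX_T^{0,0}}+\epsilon\|\cdot\|_{\cX_T^{k,s}}$, uniformly in $0\le\epsilon\le1$. Choose $\epsilon>0$ so that $\epsilon(\|z_0\|_\cH+\|c\|_{L^2\cH})\le1$. By \eqref{duh}, the Duhamel map is a contraction on a time interval whose length depends on the data only through their $L^2$ norms. It is polynomial, so its fixed point depends smoothly on the data. The case $\epsilon=0$ gives uniqueness. Regular solutions satisfy $\frac{d}{dt}\langle z,z\rangle=2\langle z,c\rangle$. The resulting $L^2$ bound extends to all solutions by approximation, and allows us to iterate the construction up to any time. Smoothness follows by taking $k=s$ arbitrarily large.
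\end{proof}

The same estimates apply to the linearized problem
\begin{equation}\label{lin}
z_t=\cA z+\cN'(z^*)z+F,\qquad z(0)=0 .
\end{equation}
Given $R$, if $\tau$ is small and $\|z^*\|_{\cX^{k,s}_\tau}<R$, a Neumann series solves \eqref{lin} on $[0,\tau]$. The solution operator $\cZ_\tau^{k,s}\to\cX_\tau^{k,s}$ depends continuously on $z^*$ in operator norm. Here $z^*$ need not be a solution.

The next lemma will justify all our short-time limits.

\begin{lemma}\label{lem:stab}
For each integer $l\ge2$ and each $A>0$ there is a constant $C$ with the following property. Let $0<\tau\le1$, let $c$ and $\tilde z=(\tilde u,\tilde v)$ be smooth, and define the residual $\mathcal R=\tilde z_t-\cA\tilde z-\cN(\tilde z)-c$. Suppose that
\[
\int_0^\tau\big(|\beta|\|\tilde u\|_l^2+\|\tilde v\|_{l+1}\big)dt\le A,\qquad\int_0^\tau\|\mathcal R\|_l\,dt\le C^{-1}.
\]
Then the solution of \eqref{abs} with $z(0)=\tilde z(0)$ satisfies $\sup_{[0,\tau]}\|z-\tilde z\|_l\le C\int_0^\tau\|\mathcal R\|_l\,dt$.
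\end{lemma}

\begin{proof}
Let $e=z-\tilde z$. The operator $\cA$ is skew-adjoint on $\cH^{l,l}$. The algebra property of $H^l$ and an integration by parts in the transport terms give
\[
\tfrac{d}{dt}\|e\|_l\lesssim\big(|\beta|\|\tilde u\|_l^2+\|\tilde v\|_{l+1}+\|e\|_l+\|e\|_l^2\big)\|e\|_l+\|\mathcal R\|_l .
\]
Apply Gronwall's inequality as long as $\|e\|_l\le1$.
\end{proof}

\section{Approximate controllability}\label{sec:app}

Until the proof of Theorem \ref{thm:zero} we assume $\beta\ne0$. We distinguish three cases:
\[
\text{(a) }k=s+2,\qquad\text{(b) }s=k+2,\qquad\text{(c) }|k-s|<2.
\]
A control $c=(h,g)\in C([0,T];\cH)$ is \emph{admissible} if it is real and compactly supported in $\omega\times(0,T)$, with $h=0$ in case (a) and $g=0$ in case (b). A concatenation of admissible controls is admissible.

We write $z\go{T}z'$ if, for every $\epsilon>0$, some admissible control steers $z$ in a time less than $T+\epsilon$ to a state within distance $\epsilon$ of $z'$ in $\cH$. By continuity of the flow, $z\go{T}z'\go{T'}z''$ implies $z\go{T+T'}z''$. For fixed $z$, the relation is closed in $(T,z')$. Let $\cS$ be the set of smooth states $\xi$ such that $z\go0z+\lambda\xi$ for every smooth state $z$ and every $\lambda\in\R$. It is a real vector space. The aim of this section is the following result.

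\begin{proposition}\label{prop:app}
Every smooth state belongs to $\cS$.
\end{proposition}

We fix an integer $l\ge\max(k,s,2)$. In this section, $O(\cdot)$ refers to the norm $\|\cdot\|_l$.

\subsection{Two reductions}
\begin{lemma}\label{lem:cube}
If $(\phi,0)\in\cS$, then $(i|\phi|^2\phi,0)\in\cS$.
\end{lemma}

\begin{proof}
Let $z_0=(u_0,v_0)$ be smooth. On $[0,\tau]$ take $c=0$ and
\[
\tilde u=u_0+\tau^{-1/3}\phi-i\beta\tfrac t\tau|\phi|^2\phi,\qquad\tilde v=v_0 .
\]
The residual is $O(\tau^{-2/3})$, and Lemma \ref{lem:stab} applies. Starting from $z_0$, we add $\tau^{-1/3}(\phi,0)$, let the system evolve freely for a time $\tau$, and subtract $\tau^{-1/3}(\phi,0)$. This gives $z_0\go\tau z_0+(-i\beta|\phi|^2\phi,0)+O(\tau^{1/3})$. Let $\tau\to0$, and then replace $\phi$ by its real multiples.
\end{proof}

The next lemma allows us to force the KdV equation even in case (b).

\begin{lemma}\label{lem:transfer}
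Let $g\in L^2(0,T;H^l_0)$ vanish on $J\times(0,T)$, where $T\le1$. If the force $(0,g)$ steers a smooth state $z_0$ to $z_1$ in time $T$, then $z_0\go Tz_1$.
\end{lemma}

\begin{proof}
By truncation in time and mollification, we may assume that $g\in C_c^\infty(\omega\times(0,T))$. This settles cases (a) and (c).

Consider case (b). Let $\phi\in C_c^\infty(\omega)$ be real, and let $\chi\in C_c^\infty(0,1)$ be real with integral one. Lemma \ref{lem:stab}, with $h=\tau^{-1}\chi(t/\tau)\phi$ and $\tilde z=z+(\int_0^th,0)$ for any smooth state $z$, shows that $(\phi,0)\in\cS$. If $\phi_1\in C_c^\infty(\omega)$ is real and equals $1$ on the support of $\phi$, then
\[
6\phi=(\phi+\phi_1)^3+(\phi-\phi_1)^3-2\phi^3 .
\]
By Lemma \ref{lem:cube}, it follows that
\begin{equation}\label{kick}
(\phi,0)\in\cS\qquad\text{for every }\phi\in C_c^\infty(\omega;\CC).
\end{equation}

Let $(u,v)$ be the trajectory driven by $(0,g)$. Since $[g]=0$, we can write $g=\gamma_x$ with a real $\gamma\in C_c^\infty(\omega\times(0,T))$. Then $(u+\gamma,v)$ has the same endpoints and is driven by $(F,0)$, where
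\[
F=\gamma_t-i\gamma_{xx}+i\beta\big(|u+\gamma|^2(u+\gamma)-|u|^2u\big)\in C_c^\infty(\omega\times(0,T);\CC).
\]
Put $t_j=jT/n$. Let $z^n$ start from $z_0$, evolve freely on each $(t_j,t_{j+1})$, and jump by $(\int_{t_j}^{t_{j+1}}F\,dt,0)$ at $t_{j+1}$. By \eqref{kick}, $z_0\go Tz^n(T+)$. The function equal to $(u+\gamma-\int_{t_j}^tF,v)$ on $[t_j,t_{j+1})$ and to $z_1$ at $T$ has the same jumps, and it solves the free system with residual $O(1/n)$. Its difference with $z^n$ has no jumps, so the proof of Lemma \ref{lem:stab} gives $z^n(T+)=z_1+O(1/n)$.
\end{proof}

\subsection{Control of the long wave}
\begin{lemma}\label{lem:long}
For every smooth real $\phi$ with $[\phi]=0$, one has $(0,\phi)\in\cS$.
\end{lemma}

\begin{proof}
We first show that, for all smooth states $(u_0,v_0)$ and $(u_0,v_1)$,
\begin{equation}\label{flush}
(u_0,v_0)\go0(u_0+4\pi\eta',v_1).
\end{equation}
Choose a real $a_1\in C_c^\infty(0,1)$ such that $\Sigma(r)=3\int_0^ra_1^2$ satisfies $\Sigma(1)=4\pi$. View $v_0,v_1$ as periodic functions on $\R$, and let $\Theta\in C^\infty(\R;\R)$ equal $v_0$ on $(-\infty,2\pi]$ and $v_1$ on $[4\pi,\infty)$. With $v_r=(1-r)v_0+rv_1$, define
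\[
\Phi(\cdot,r)=v_r+\Pi\mathsf E\big((\Theta(\cdot+\Sigma(r))-v_r)|_J\big),\qquad0\le r\le1 .
\]
This function has mean zero, goes from $v_0$ to $v_1$, and satisfies $\partial_r\Phi=\Sigma'\Phi_x$ on $J$. For $0\le t\le\tau$, put $a(t)=\tau^{-1/2}a_1(t/\tau)$ and
\begin{gather*}
\tilde u=u_0+\Sigma(t/\tau)\eta',\qquad\tilde v=3a^2(\eta-1)+\Phi(\cdot,t/\tau),\\
g^*=\cD\tilde v+\tilde v\tilde v_x-(\Phi_{xxx}+\mu\Phi_x+\Phi\Phi_x)(\cdot,t/\tau).
\end{gather*}
Since $\tau^{-1}\Sigma'(t/\tau)=3a^2$, the residual of $\tilde z$ for the force $(0,g^*)$ is $O(1)$. Moreover $[g^*]=0$, and $g^*=-3(a^2)'$ on $J$. By Lemma \ref{lem:stab}, the solution $z^*$ issued from $(u_0,v_0)$ with this force satisfies
\[
z^*(\tau)=(u_0+4\pi\eta',v_1)+O(\tau).
\]
For fixed $\tau$, Proposition \ref{prop:train} shows that $z^*(\tau)$ is a limit of states reached with forces $(0,g_N)$ vanishing on $J$. Lemma \ref{lem:transfer} then gives $(u_0,v_0)\go\tau z^*(\tau)$, and \eqref{flush} follows as $\tau\to0$.

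It remains to cancel the displacement of $u$. On $[0,\tau]$ take
\[
\tilde v=-8\pi\tau^{-1}(\eta-1),\qquad\tilde u=u_0+4\pi\eta'-8\pi\tfrac t\tau\eta',\qquad g=\cD\tilde v+\tilde v\tilde v_x .
\]
The force $g$ has mean zero and vanishes on $J$, and the residual is $O(1)$. We use \eqref{flush}, then Lemmas \ref{lem:stab} and \ref{lem:transfer}, and then \eqref{flush} again:
\[
(u_0,v_0)\go0(u_0+4\pi\eta',\tilde v)\go\tau(u_0-4\pi\eta',\tilde v)+O(\tau)\go0(u_0+O(\tau),v_1).
\]
Letting $\tau\to0$ concludes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:app}}
Let $\phi$ be smooth and real, with mean zero. For small $\delta>0$, the method of characteristics gives smooth solutions on $0\le r\le\delta$, with mean zero, of
\[
\partial_r\Phi+\Phi\Phi_x=0,\qquad\partial_r\Psi+(\Phi\Psi)_x=-\Phi_{xxx}-\mu\Phi_x,\qquad(\Phi,\Psi)|_{r=0}=(\phi,0).
\]
On $[0,\delta\tau]$, the pair
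\[
\tilde u=u_0+\int_0^{t/\tau}\Phi_x\,dr,\qquad\tilde v=(\tau^{-1}\Phi+\Psi)(\cdot,t/\tau)
\]
solves the free system with residual $O(1)$. By Lemma \ref{lem:long}, we can set $v$ equal to $\tau^{-1}\phi$ before this evolution and restore it afterwards. Lemma \ref{lem:stab} and the limit $\tau\to0$ give $z\go0z+(\int_0^\delta\Phi_x\,dr,0)$ for every smooth state $z$. Take $\delta=1/n$, repeat this step $n$ times, and let $n\to\infty$. We obtain $z\go0z+(\phi',0)$. Hence
\begin{equation}\label{realdir}
(\phi,0)\in\cS\qquad\text{for every smooth real $\phi$ with }[\phi]=0 .
\end{equation}

By Lemma \ref{lem:cube} and polarization, $(i\phi_1\phi_2\phi_3,0)\in\cS$ for any three such functions. Every integer is a sum of three nonzero integers, so the span of these products contains all real trigonometric polynomials. By closedness, $(i\phi,0)\in\cS$ for every smooth real $\phi$. Finally, Lemma \ref{lem:cube} applied to the constant $i$ gives $(1,0)\in\cS$. Together with \eqref{realdir} and Lemma \ref{lem:long}, this proves the proposition. \qed

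\section{Exact controllability}\label{sec:exact}

For $\tau>0$, let $\mathcal Q=(-\ell,\ell)\times(\tau/4,3\tau/4)$. The admissible controls supported in $\overline{\mathcal Q}$ form a closed subspace $\cU$ of $C([0,\tau];\cH)$. We denote by $\mathcal L_{z^*}:\cU\to\cH$ the map which sends $c$ to the value at time $\tau$ of the solution of \eqref{lin} with $F=c$.

\subsection{The linearized system}
The next result says that the linearized system is controllable up to finitely many directions. It is related to the smoothing property of the linearized KdV flow used in \cite{CXZZ}.

\begin{proposition}\label{prop:fred}
Let $R>0$, let $\tau$ be small in terms of $R$, and let $\|z^*\|_{\cX_\tau^{k,s}}<R$. There is a bounded linear map $\Gamma:\cH\to\cU$ such that $\Lambda\mathcal L_{z^*}\Gamma-I$ is compact. In particular, $\mathcal L_{z^*}\Gamma$ is a Fredholm operator.
\end{proposition}

\begin{proof}
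Fix a real $\chi\in C_c^\infty(\tau/4,3\tau/4)$ with integral one. For $\phi=(\phi_1,\phi_2)\in\cH$, put
\[
P(t)=\exp\Big(2i\beta\int_t^\tau[|u^*|^2]\,dt'\Big)e^{i(t-\tau)\partial_x^2}\phi_1,\qquad Q(t)=e^{-(t-\tau)(\partial_x^3+\mu\partial_x)}\phi_2,
\]
and define
\[
\Gamma\phi=\chi(t)\begin{cases}
\big(0,\ \Pi(\eta(Q+P_{xx}+\overline P_{xx}))\big)&\text{in case (a)},\\
\big(\eta(P+\overline P-Q_{xx}),\ 0\big)&\text{in case (b)},\\
\big(\eta(P+\overline P),\ \Pi(\eta Q)\big)&\text{in case (c)}.
\end{cases}
\]
Both $\Gamma$ and $\mathcal L_{z^*}$ depend continuously on $z^*$, and a norm limit of compact operators is compact. By density we may therefore assume that $z^*$ is smooth. Then $\phi\mapsto(P,Q)$ is bounded into $X^k_{+,\tau}\times X^s_{\Ai,\tau}$. We write $\equiv$ for equality up to a term which depends compactly on $\phi$, with values in $Z^k_{+,\tau}\times Z^s_{\Ai,\tau}$.

\smallskip
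\noindent\textbf{The control.} We claim that
\begin{equation}\label{f1}
\Lambda\Gamma\phi\equiv\chi\,(P,Q).
\end{equation}
The means subtracted by $\Pi$ are bounded by arbitrarily weak Sobolev norms of $\phi$, so they are compact. By Lemma \ref{lem:comp}(ii), we may replace $\eta$ by $[\eta]=1$, and keep only the terms in $P$ in the first component and the terms in $Q$ in the second. Since $-K\partial_x^2-1$ has order $-1$, \eqref{f1} follows.

\smallskip
\noindent\textbf{The potential terms.} Suppose that $z=\Lambda^{-1}(U,V)\in\cX_\tau^{k,s}$ depends linearly and boundedly on $\phi$. Then
\begin{equation}\label{f2}
\cB z+\Lambda\cN'(z^*)z\equiv\big(-2i\beta[|u^*|^2]U,\ -\partial_x(v^*V)\big).
\end{equation}
To see this, split $u$ and $v$ by \eqref{inv}, note that $M-1$ has order $-4$, and apply Lemma \ref{lem:comp}. Case (i) handles $\cB z$. The expression $2|u^*|^2u+(u^*)^2\bar u$ must be measured in $Z^k_+$ and in $Z^{s-2}_\Ai$. By \eqref{ks}, cases (i) and (ii) cover all its pieces except $2[|u^*|^2]U$ in $Z^k_+$. The product $v^*v$ must be measured in $Z^{s+1}_\Ai$ and in $Z^{k-1}_+$. Cases (i) and (iii) cover all its pieces except $v^*V$ in $Z^{s+1}_\Ai$.

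\smallskip
\noindent\textbf{An approximate solution.} Let $\alpha=-\frac13\partial_x^{-1}v^*$ and
\[
\tilde Q=Q+\alpha\,\partial_x^{-1}Q+\tfrac12\alpha^2\partial_x^{-2}Q .
\]
By the last assertion of Lemma \ref{lem:comp}, $\tilde Q$ is bounded in $X^s_{\Ai,\tau}$. In $\cD\tilde Q+\partial_x(v^*\tilde Q)$, the coefficient of $Q_x$ is $3\alpha_x+v^*=0$, and that of $Q$ is $(\partial_x+\alpha)(3\alpha_x+v^*)=0$. Only smooth multiples of $\partial_x^{-1}Q$ and $\partial_x^{-2}Q$ remain, and these are compact. Now set
\[
(U,V)=\Big(\int_0^t\chi\Big)\,\big(P,\ \tilde Q-[\tilde Q]\big),\qquad z=\Lambda^{-1}(U,V).
\]
By \eqref{f1} and \eqref{f2}, $z$ solves \eqref{lin} with a force $F$ such that $\phi\mapsto F-\Gamma\phi$ is compact into $\cZ_\tau^{k,s}$. Therefore $\mathcal L_{z^*}\Gamma\phi-z(\tau)$ depends compactly on $\phi$. So does $\Lambda z(\tau)-\phi$, which is one derivative smoother than $\phi$.
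\end{proof}

\begin{corollary}\label{cor:reg}
For each $z_0\in\cH$ and every sufficiently small $\tau$, some admissible control steers $z_0$ to a smooth state in time $\tau$.
\end{corollary}

\begin{proof}
Let $z^*$ be the free solution issued from $z_0$, and let $\mathcal E(\phi)$ be the state reached from $z_0$ with the control $\Gamma\phi$. The range of $\mathcal E'(0)=\mathcal L_{z^*}\Gamma$ is closed and has finite codimension. As smooth states are dense, it has a finite-dimensional complement $Y$ made of smooth states. The map $(\phi,y)\mapsto\mathcal E(\phi)+y$ on $\cH\times Y$ is a submersion at the origin. Its image thus contains an open set, and hence a smooth state. The corresponding $\mathcal E(\phi)$ is smooth.
\end{proof}

\subsection{An open set of reachable states}
The operator $\mathcal L_0$ is not onto. Consider the following finite-dimensional subspace of $\ker\cA$:
\begin{equation}\label{coker}
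\cK=\begin{cases}
\CC\times\{0\}&\text{in case (a)},\\
\{(iq,q_x):\ q\in C^\infty(\T;\R),\ q_{xxx}+\mu q_x=0\}&\text{in case (b)},\\
i\R\times\{0\}&\text{in case (c)}.
\end{cases}
\end{equation}
In case (b), $q$ is constant unless $\mu=n^2$ for an integer $n\ge1$. In that situation, which we call \emph{critical}, $q$ ranges over the span of $1$, $\cos nx$ and $\sin nx$.

Elements of $\cK$ are orthogonal to admissible controls. Hence they annihilate the range of $\mathcal L_0$, and every admissible trajectory of \eqref{abs} issued from zero satisfies
\begin{equation}\label{moment}
\langle z(\tau),\xi\rangle=\int_0^\tau\langle\cN(z),\xi\rangle\,dt,\qquad\xi\in\cK .
\end{equation}
Conversely, let $\xi\in H^{-k}\times H_0^{-s}$ annihilate that range. Then $\int_0^\tau\langle c,e^{(t-\tau)\cA}\xi\rangle\,dt=0$ for all smooth $c\in\cU$, and Proposition \ref{prop:uc} gives $\xi\in\cK$. By Proposition \ref{prop:fred}, the range of $\mathcal L_0$ contains that of a Fredholm operator $\mathcal L_0\Gamma$. It is therefore closed, so it equals
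\[
\cH_1=\{z\in\cH:\langle z,\xi\rangle=0\text{ for all }\xi\in\cK\},
\]
and $\mathcal L_0$ has a bounded right inverse $\Gamma_1:\cH_1\to\cU$.

\begin{proposition}\label{prop:open}
For every sufficiently small $\tau$, the set of states reachable from zero in time $\tau$ by admissible controls has nonempty interior in $\cH$.
\end{proposition}

\begin{proof}
\textbf{Step 1: linear trajectories with compact support.} For real $\gamma\in C_c^\infty(\mathcal Q)$, set $u=\Psi_t+i\Psi_{xx}$, where
\[
\begin{array}{lll}
\Psi=\gamma_{xx},&v=\gamma_{xtt}+\partial_x^5\gamma&\text{in case (a)},\\
\Psi=\cD\gamma,&v=\gamma_{xt}&\text{in cases (b) and (c)}.
\end{array}
\]
The function $u_t-iu_{xx}=\Psi_{tt}+\partial_x^4\Psi$ is real. In the first line it equals $v_x$, and in the second line $\cD v=\re u_x$. Thus $z=(u,v)$ solves $z_t=\cA z+c$ for some $c\in\cU$, and $\mathcal L_0c=0$.

The number $I(z)=\iint|u|^2u\,dx\,dt$ can be made nonzero, with argument as close as we wish to any given $\delta$. Indeed, take $\gamma=\rho(x,t)\Theta(Nx+N^2t)$, with a nonzero cutoff $\rho\ge0$. Put $j=3$ in case (a) and $j=4$ otherwise. Choose the trigonometric polynomial $\Theta$ so that its derivative of order $j$ is $\vartheta(\theta)=\cos\theta+\cos(2\theta+\delta)$. Then $N^{-j}u=\rho\,(\vartheta+i\vartheta')(Nx+N^2t)+O(1/N)$ uniformly, and
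\[
\vartheta+i\vartheta'=e^{-i\theta}+\tfrac32e^{-i(2\theta+\delta)}-\tfrac12e^{i(2\theta+\delta)} .
\]
Averaging in $\theta$ gives $N^{-3j}I(z)\to\frac32e^{i\delta}\iint\rho^3$ as $N\to\infty$.

\smallskip
\noindent\textbf{Step 2: reduction to finite dimension.} Let $d=\dim\cK$. Take $d$ such trajectories $z_j=(u_j,v_j)$, with disjoint supports and controls $c_j$. For small $(\lambda,y)\in\R^d\times\cH_1$, the implicit function theorem gives a smooth map $e(\lambda,y)\in\cH_1$ such that the control $\sum\lambda_jc_j+\Gamma_1e$ steers zero to a state whose $L^2$ projection on $\cH_1$ is $y$. Let $m(\lambda,y)\in\R^d$ collect the scalar products of this state with the basis of $\cK$ read off from \eqref{coker}. By the inverse function theorem, it suffices to find a small $\lambda$ at which $\partial_\lambda m(\lambda,0)$ is invertible.

Since $\mathcal L_0c_j=0$, we have $e(\lambda,0)=O(|\lambda|^2)$. The corresponding trajectory is $\sum\lambda_jz_j+O(|\lambda|^2)$ in $\cX_\tau^{k,s}$, and hence in $L^4$. By \eqref{moment}, each component of $m(\lambda,0)$ is a homogeneous polynomial plus terms of higher order. The degree is three for a constant $\xi$, and two for $\xi=(iq,q_x)$ with $q=\cos nx$ or $\sin nx$. Up to nonzero factors and the order of the components, these polynomials form the map
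\[
m^0(\lambda)=\begin{cases}
\lambda_1^3I(z_1)+\lambda_2^3I(z_2)\in\CC&\text{in case (a)},\\
\big(\sum_{j=1}^3\lambda_j^3\re I(z_j),\ \sum_{j=1}^3\lambda_j^2D_j\big)\in\R\times\CC&\text{in the critical case},\\
\lambda_1^3\re I(z_1)\in\R&\text{otherwise},
\end{cases}
\]
where $D_j=\iint v_j^2e^{inx}\,dx\,dt$. As $m$ is smooth, its expansion can be differentiated. So if the Jacobian of $m^0$ is nonzero at some $\lambda^*$, that of $m(\cdot,0)$ is nonzero at $\epsilon\lambda^*$ for small $\epsilon>0$.

\smallskip
\noindent\textbf{Step 3: choice of the trajectories.} In case (a), choose $I(z_1)$ and $I(z_2)$ linearly independent over $\R$. In the other cases, choose $\re I(z_1)\ne0$. In the critical case, choose also $v_2,v_3\not\equiv0$ supported near points $x_2,x_3\in(-\ell,\ell)$ with $\sin n(x_2-x_3)\neq0$, so that $D_2$ and $D_3$ are independent over $\R$. The coefficient of $\lambda_1^2\lambda_2\lambda_3$ in the Jacobian is then $12\re I(z_1)\det(D_2,D_3)\neq0$. In every case, the Jacobian of $m^0$ is a nonzero polynomial.
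\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The transformation
\[
(u,v)(x,t)\mapsto(\bar u,v)(-x,T-t),\qquad(h,g)(x,t)\mapsto-(\bar h,g)(-x,T-t)
\]
preserves \eqref{abs} and admissibility, for any $T$. Take $\tau\le T/6$ small. By this symmetry and Proposition \ref{prop:open}, there is a nonempty open set $\mathcal O\subset\cH$ whose points can all be steered to zero in time $\tau$.

Corollary \ref{cor:reg} takes $(u_0,v_0)$ to a smooth state in time $\tau$. Since $\mathcal O$ contains a smooth state, Proposition \ref{prop:app} then takes us into $\mathcal O$ in a time less than $T/6$. From there we go to zero, and stay at rest until time $T/2$. In the same way, $(\overline{u_1},v_1)(-x)$ can be steered to zero in time $T/2$. Applying the symmetry to this second trajectory, we go from zero to $(u_1,v_1)$ during $[T/2,T]$.
\end{proof}

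\begin{proof}[Proof of Corollary \ref{cor:reach}]
Take $(k,s)=(\sigma+2,\sigma)$ or $(\sigma,\sigma+2)$. The reachable set is contained in $\cH^{k,s}$ by Theorem \ref{thm:wp}, and contains $\cH^{k,s}$ by Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
We now allow complex $h$ in admissible controls. Case (c), where both controls act, may be used for all $(k,s)$ in \eqref{ks}, as the strict inequality was never needed. In case (a) we subtract the constant $[u_0]$ from $u$, and take as state space the invariant subspace $[u]=0$. The assumption $\beta\ne0$ entered only in \eqref{kick}, in the argument following \eqref{realdir}, and in Proposition \ref{prop:open}.

When $h$ is available, \eqref{kick} now follows directly from Lemma \ref{lem:stab}. Next, let $\phi$ be smooth and real with mean zero. On $[0,\tau]$, the pair
\[
\tilde u=u_0+\tau^{-1}\phi+i\tfrac t\tau\phi'',\qquad\tilde v=v_0+\tfrac t\tau\phi'
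\]
solves the free system with residual $O(1)$. Using \eqref{realdir} and arguing as in Lemma \ref{lem:cube}, we get $(i\phi'',\phi')\in\cS$. With Lemma \ref{lem:long} and \eqref{realdir}, this shows that $\cS$ contains all smooth states with $[u]=0$. In cases (b) and (c), \eqref{kick} supplies the means.

Finally, $\mathcal L_0$ is now onto the state space. In case (a) that space is $\cH_1$. In the other cases, an annihilator of the range is an element of $\cK$ whose first component vanishes on $(-\ell,\ell)$, so it is zero. Proposition \ref{prop:open} therefore follows from the inverse function theorem, and we conclude as before.
\end{proof}

\section{Further comments and open issues}\label{sec:comm}

\subsection{Stabilization with one feedback}
The substitution used in Lemma \ref{lem:transfer} also removes one of the two dampings of \cite{CP}, at the price of an unbounded feedback. Unlike the results above, this observation relies on \cite{CP}.

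Let $\varphi\in C_c^\infty(\omega)$ be nonnegative with integral one, and let $G\phi=\varphi\,(\phi-\int_\T\varphi\phi)$. By \cite[Theorem 1.1]{CP}, for each $R_0$ there are $C,\gamma>0$ such that the solutions of \eqref{sys} with $f=-i\varphi^2u$ and $g=-G^2v$ satisfy
\begin{equation}\label{decay}
\|z(t)\|_0\le Ce^{-\gamma t}\|z(0)\|_0\qquad\text{for }t\ge0,\quad z(0)\in\cH^{0,0},\quad\|z(0)\|_0\le R_0 .
\end{equation}
Let $\cW v$ be the primitive of $-G^2v$ with compact support in $\omega$. The operator $\cW$ gains one derivative. With $\tilde u=u-\cW v$, define
\[
\mathcal F(u,v)=-i\varphi^2\tilde u+\beta(|\tilde u|^2\tilde u-|u|^2u)+\partial_x^2\cW v+i\cW(\re u_x-v_{xxx}-\mu v_x-vv_x).
\]
The terms cubic in $u$ cancel, so $\mathcal F$ is continuous from $\cH^{0,0}$ to $H^{-2}$. Its values are supported in $\omega$.

By direct substitution, $(u,v)$ solves \eqref{sys} with $f=\mathcal F(u,v)$ and $g=0$ if and only if $(\tilde u,v)$ solves the system with two dampings. We understand solutions in the class where $(\tilde u,v)\in\cX_T^{0,0}$ for all $T$. Since $(u,v)\mapsto(\tilde u,v)$ is an isomorphism of $\cH^{0,0}$, the decay \eqref{decay} holds, with other constants, for the single feedback $\mathcal F$.

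\subsection{Open questions}
In Theorem \ref{thm:main}(b) the force $f$ is purely imaginary. A real $f$ acts on $\im u$, which is one step further from $v$, and we have not treated this case.

\medskip
\noindent\textbf{Question $\mathcal A$:} \emph{What is the reachable set when $g=0$ and $f$ is real?}
\medskip

Our construction involves several successive limits and gives no bound on the controls.

\medskip
\noindent\textbf{Question $\mathcal B$:} \emph{How does the cost of control depend on $T$ and on the size of the data?}

\appendix

\section{The mean flow generated by a wave train}\label{app:train}

This appendix shows that a certain spatially constant force in the KdV equation can be replaced by localized ones. It uses nothing from Sections \ref{sec:app} and \ref{sec:exact}, and $\beta$ is arbitrary.

\begin{proposition}\label{prop:train}
Let $0<T\le1$, let $a\in C_c^\infty(0,T)$ be real, and let $l\ge2$ be an integer. Let $z^*=(u^*,v^*)$ be a smooth solution of \eqref{abs} with force $(0,g^*)$, where
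\[
g^*=-3(a^2)'\qquad\text{on }J\times[0,T].
\]
Then there are $g_N\in L^2(0,T;H^l_0)$, vanishing on $J\times(0,T)$, such that the solutions $z_N$ with force $(0,g_N)$ and initial state $z^*(0)$ satisfy $\|z_N(T)-z^*(T)\|_l\to0$ as $N\to\infty$.
\end{proposition}

Throughout the proof $j=l+6$, $N$ is a large integer, and implicit constants are independent of $N$.

\subsection{Miura variables}
Fix a constant $\kappa>\max(v^*+3a^2)$ and put $\nu=\mu+\kappa$. If $v=\kappa-6(w_x+w^2)$, Miura's identity reads
\begin{equation}\label{miura}
\cD v+vv_x=-6(\partial_x+2w)\big(w_t+w_{xxx}+\partial_x(\nu w-2w^3)\big).
\end{equation}
On $J$, solve $6\Psi_{xx}=(\kappa-v^*-3a^2)\Psi$ with $\Psi=1$ and $\Psi_x=0$ at $x=\ell$. Then $\Psi\ge1$, and the smooth function $w^*=\mathsf E(\Psi_x/\Psi)$ satisfies
\[
v^*+3a^2=\kappa-6(w^*_x+(w^*)^2)\qquad\text{on }J .
\]
For real $w$ on $\T$, define
\[
\cM(w)=v^*+\Pi\big(6w^*_x+6(w^*)^2+3a^2-6w_x-6w^2\big).
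\]
This function has mean zero and equals $\kappa-6(w_x+w^2)$ on $J$. Moreover $\cM(w^*)=v^*$ at $t=0$ and at $t=T$. We look for $u$ and real functions $w,r$ such that
\begin{equation}\label{E}
\left\{\begin{array}{ll}
u_t-iu_{xx}+i\beta|u|^2u-\partial_x\cM(w)=0&\text{on }\T,\\
w_t+w_{xxx}+\partial_x(\nu w-2w^3)-r=0&\text{on }J,\\
\partial_x(6r+\re u)+12wr=0&\text{on }J,
\end{array}\right.
\end{equation}
with $(u,w)=(u^*,w^*)$ at $t=0$. If we then set
\begin{equation}\label{gN}
v=\cM(w),\qquad g_N=\cD v+vv_x-\re u_x,
\end{equation}
the force $g_N$ has mean zero, and it vanishes on $J$ by \eqref{miura}.

Put
\[
r^*=w^*_t+w^*_{xxx}+\partial_x\big((\nu-3a^2)w^*-2(w^*)^3\big).
\]
Apply \eqref{miura} to $v^*+3a^2$, with $\mu$ replaced by $\mu-3a^2(t)$. The hypothesis on $g^*$ gives
\begin{equation}\label{rstar}
\partial_x(6r^*+\re u^*)+12w^*r^*=0\qquad\text{on }J .
\end{equation}

\subsection{A parabolic extension}
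The second equation in \eqref{E} may be modified freely outside $J$. Let $\rho\in C^\infty(\T)$ be positive, with $\rho=e^{-x}$ on $J$. The operator
\[
\cP=\rho(\partial_x-1)^3\rho^{-1}
\]
coincides with $\partial_x^3$ on $J$, and $\cP-\partial_x^3$ has order two. Since $\re(in-1)^3=3n^2-1$, the operator $\partial_t+\cP$ is forward parabolic. Expanding $\rho^{-1}\zeta$ in Fourier series solves its Cauchy problem and gives, for $t\le1$,
\begin{equation}\label{par}
\|\zeta(t)\|_\sigma^2+\int_0^t\|\zeta\|_{\sigma+1}^2\lesssim\|\zeta(0)\|_\sigma^2+\int_0^t\|\zeta_t+\cP\zeta\|_{\sigma-1}^2 .
\end{equation}
We shall twice meet a system on $\T$ of the form
\begin{equation}\label{model}
y_t-iy_{xx}=-6\zeta_{xx}+F_1(t,y,\zeta),\qquad\zeta_t+\cP\zeta=F_2(t,y,\zeta),
\end{equation}
where $F_1,F_2:H^{\sigma-1}\times H^\sigma\to H^{\sigma-1}$ are bounded and Lipschitz on bounded sets, uniformly in $t$, for each integer $\sigma\ge2$. By \eqref{par} and the bound $\|\zeta_{xx}\|_{L^1(0,t;H^{\sigma-1})}\le t^{1/2}\|\zeta\|_{L^2(0,t;H^{\sigma+1})}$, the contraction principle gives a local solution with
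\[
y\in C_tH^{\sigma-1},\qquad\zeta\in C_tH^\sigma\cap L^2_tH^{\sigma+1}.
\]
It continues as long as $\|y\|_{\sigma-1}+\|\zeta\|_\sigma$ stays bounded, and it is global if $F_1$ and $F_2$ are affine.

\subsection{The approximate solution}
Let $\theta=Nx+N^3t$. We seek a formal solution of \eqref{E} in the form
\[
\sum_{d\ge0}N^{-d}(U_d,W_d,R_d)(x,t,\theta),\qquad(U_0,W_0,R_0)=(u^*,\ w^*+a(t)\cos\theta,\ r^*),
\]
where the profiles are trigonometric polynomials in $\theta$ with smooth coefficients, and $W_d,R_d$ are real. Thus $\partial_x$ becomes $N\partial_\theta+\partial_x$ and $\partial_t$ becomes $N^3\partial_\theta+\partial_t$. In the formal calculation, the mean in $\Pi$ is taken over $(x,\theta)$. A superscript $(m)$ denotes the coefficient of $e^{im\theta}$.

For $m\neq0$, the leading terms in the $m$-th harmonic of the three equations are
\[
N^3\,im\,u^{(m)},\qquad
\begin{cases}N^3\,i(m-m^3)w^{(m)},&|m|\ge2,\\-3N^2\partial_xw^{(m)},&|m|=1,\end{cases}
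\qquad N\,im\,(6r+\re u)^{(m)} .
\]
In each equation, all other terms carry a smaller power of $N$. The leading terms vanish for $(U_0,W_0,R_0)$, because $a$ does not depend on $x$. The equations for $m=0$ contain no positive power of $N$. They hold at order zero by the equation for $u^*$, the definition of $r^*$ and \eqref{rstar}, since
\[
(W_0^2)^{(0)}=(w^*)^2+\tfrac12a^2,\qquad(W_0^3)^{(0)}=(w^*)^3+\tfrac32a^2w^* .
\]

Let $d\ge1$, and suppose that the profiles of lower index are known. For $m\ne0$, the leading terms above determine $U_d^{(m)}$ on $\T$, and $W_d^{(m)}$ and $R_d^{(m)}$ on $J$. For $|m|=1$ we integrate in $x$, with $W_d^{(m)}=0$ at $x=\ell$. We extend the $W_d^{(m)}$ to $\T$ by $\mathsf E$. Only finitely many harmonics occur. These operations are local in time, so by induction all nonzero harmonics vanish for $t\notin\operatorname{supp}a$.

The means $(y,\zeta,\varrho)=(U_d^{(0)},W_d^{(0)},R_d^{(0)})$ must then solve
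\[
\left\{\begin{array}{ll}
y_t-iy_{xx}=-i\beta(2|u^*|^2y+(u^*)^2\bar y)-6\partial_x\Pi(\zeta_x+2w^*\zeta)+G_1&\text{on }\T,\\
\zeta_t+\zeta_{xxx}=-\partial_x\big((\nu-3a^2-6(w^*)^2)\zeta\big)+\varrho+G_2&\text{on }J,\\
\partial_x(6\varrho+\re y)=-12(w^*\varrho+r^*\zeta)+G_3&\text{on }J,
\end{array}\right.
\]
with known smooth $G_1,G_2,G_3$. The last line is a linear differential equation in $x$ for $6\varrho+\re y$, which we solve with the value zero at $x=\ell$. This expresses $\varrho$ as an affine function of $(y,\zeta)$, without loss of derivatives. In the second line we replace $\partial_x^3$ by $\cP$, and $\varrho+G_2$ by $\mathsf E(\varrho+G_2)$. The result is an affine system of the form \eqref{model}. Its solution with zero initial data is smooth on $\T\times[0,T]$, which completes the induction.

Let $(U,W,R)$ be the sum over $d\le2j+3$, evaluated at $\theta=Nx+N^3t$. Let $e_1,e_2,e_3$ be the left-hand sides of \eqref{E} for this triple. The terms left in the formal calculation are $O(N^{-2j-1})$, and each $x$-derivative costs a factor $N$. The true mean in $\Pi$ differs from the formal one by $O(N^{-\infty})$, by integration by parts. Hence, uniformly in $t$,
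\begin{equation}\label{res}
\|e_1\|_j+\|e_2\|_j+\|e_3\|_j\lesssim\varepsilon:=N^{-j-1}.
\end{equation}
Here and below, functions defined only on $J$ are measured on $J$. We also have, for each integer $\sigma\ge0$,
\begin{equation}\label{size}
\|\partial_x^\sigma(U,W,R)\|_{L^\infty}\lesssim N^\sigma,\qquad\|W_x+Na\sin\theta\|_{L^\infty}\lesssim1 .
\end{equation}
Finally, the nonzero harmonics vanish at $t=0$ and $t=T$, so
\begin{equation}\label{ends}
(U,W)(0)=(u^*,w^*)(0),\qquad\|(U,W)(T)-(u^*,w^*)(T)\|_j\lesssim N^{-1}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:train}}
Write $(u,w,r)=(U+y,W+\zeta,R+\varrho)$ and $\xi=6\varrho+\re y$. System \eqref{E} holds if
\begin{align}
y_t-iy_{xx}&=-i\beta(|u|^2u-|U|^2U)-6\partial_x\Pi(\zeta_x+2W\zeta+\zeta^2)-e_1,\label{c1}\\
\zeta_t+\cP\zeta&=-\partial_x\big(\nu\zeta-2(w^3-W^3)\big)+\mathsf E(\varrho-e_2),\label{c2}\\
\xi_x+2w\xi&=2w\re y-12R\zeta-e_3\quad\text{on }J,\qquad\xi|_{x=\ell}=0 .\label{c3}
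\end{align}
Once \eqref{c3} is solved for $\xi$, this is again of the form \eqref{model}. Take its local solution with zero initial data. We work on a time interval on which
\begin{equation}\label{boot}
\|y\|_{j-1}+\|\zeta\|_j\le1 .
\end{equation}
There $u$, $w$ and $\zeta$ are bounded uniformly in $N$.

\smallskip
\noindent\textbf{Step 1: a uniform estimate in $L^2$.} By \eqref{c3},
\[
\|\xi\|_0+\|\varrho\|_0\lesssim\|y\|_0+\|\zeta\|_0+\varepsilon .
\]
The right-hand side of \eqref{c2} obeys the same bound in $H^{-1}$. Put $\mathcal I(t)=\varepsilon^2+\int_0^t(\|y\|_0^2+\|\zeta\|_0^2)$. Since $\cP-\partial_x^3$ has order two, \eqref{par} gives
\begin{equation}\label{low}
\|\zeta(t)\|_0^2+\int_0^t\big(\|\zeta\|_1^2+\|\zeta_t+\zeta_{xxx}\|_{-1}^2\big)\lesssim\mathcal I(t).
\end{equation}
By \eqref{size} and the inequality $N\|(1-\mathbb P_N)\zeta\|_0\le\|\zeta\|_1$, equation \eqref{c1} can be written as
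\[
y_t-iy_{xx}=-6\zeta_{xx}+12Na\sin\theta\;\mathbb P_N\zeta+F,\qquad\|F\|_0\lesssim\|y\|_0+\|\zeta\|_1+\varepsilon .
\]
The first two terms on the right are not controlled by \eqref{low}. We remove them by setting
\[
\tilde y=y-6\partial_x^{-1}\zeta+12N^{-2}a\cos\theta\;\mathbb P_N\zeta .
\]
Indeed, since $\theta_t=N^3$,
\begin{align*}
\tilde y_t-i\tilde y_{xx}={}&F-6\partial_x^{-1}(\zeta_t+\zeta_{xxx})+6i\zeta_x\\
&+12N^{-2}\cos\theta\;\mathbb P_N(a'\zeta+a\zeta_t)-12iN^{-2}a\,\partial_x^2(\cos\theta\;\mathbb P_N\zeta).
\end{align*}
The last term is bounded in $L^2$ by $C\|\zeta\|_0$, and
\[
N^{-2}\|\mathbb P_N\zeta_t\|_0\lesssim\|\zeta_t\|_{-2}\lesssim\|\zeta\|_1+\|\zeta_t+\zeta_{xxx}\|_{-1}.
\]
By \eqref{low} and the unitarity of $e^{it\partial_x^2}$, we get $\|\tilde y(t)\|_0^2\lesssim\mathcal I(t)$. As $\|y-\tilde y\|_0\lesssim\|\zeta\|_0$, Gronwall's inequality yields
\begin{equation}\label{low2}
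\|y\|_0+\|\zeta\|_0+\|\xi\|_0\lesssim\varepsilon .
\end{equation}

\smallskip
\noindent\textbf{Step 2: higher derivatives.} Let $\alpha$ be a product of factors among $U,\overline U,W,R$. By \eqref{size}, the Leibniz rule and interpolation,
\[
\|\alpha\phi\|_\sigma\lesssim\|\phi\|_\sigma+N^\sigma\|\phi\|_0,\qquad\sigma=0,\dots,j .
\]
By \eqref{boot}, multiplication by $\zeta$ is uniformly bounded on $H^\sigma$ for $0\le\sigma\le j$, and multiplication by $y$ for $0\le\sigma\le j-1$. Using \eqref{low2}, we obtain from \eqref{c3}
\[
\|\xi\|_{\sigma+1}\lesssim\|\xi\|_\sigma+\|y\|_\sigma+\|\zeta\|_\sigma+N^\sigma\varepsilon,\qquad0\le\sigma\le j-2 .
\]
Hence $\|\varrho\|_{j-1}\lesssim\|y\|_{j-1}+\|\zeta\|_j+N^j\varepsilon$. In the same way, \eqref{c2} and \eqref{c1} give
\begin{align*}
\|\zeta_t+\cP\zeta\|_{j-1}&\lesssim\|y\|_{j-1}+\|\zeta\|_j+N^j\varepsilon,\\
\|y_t-iy_{xx}\|_{j-1}&\lesssim\|y\|_{j-1}+\|\zeta\|_{j+1}+N^j\varepsilon .
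\end{align*}
We apply \eqref{par} with $\sigma=j$, insert the resulting bound for $\int_0^t\|\zeta\|_{j+1}^2$ in Duhamel's formula for $y$, and use Gronwall's inequality. This yields
\begin{equation}\label{high}
\|y\|_{j-1}+\|\zeta\|_j\lesssim N^j\varepsilon=N^{-1}.
\end{equation}

\smallskip
\noindent\textbf{Step 3: conclusion.} For large $N$, \eqref{high} improves \eqref{boot}. The solution therefore exists on $[0,T]$ and satisfies \eqref{high} there. Define $v$ and $g_N$ by \eqref{gN}. Since $w\in L^2(0,T;H^{j+1})$ and $w_t\in L^2(0,T;H^{j-2})$, we have $g_N\in L^2(0,T;H_0^{j-3})$ and
\[
(u,v)\in H^1(0,T;\cH^{j-3,j-3})\subset\cX_T^{0,0}.
\]
So $(u,v)$ is the solution $z_N$ given by Theorem \ref{thm:wp}. By \eqref{ends} and \eqref{high}, it starts from $z^*(0)$ and satisfies $\|z_N(T)-z^*(T)\|_{j-1}\lesssim N^{-1}$. \qed

\section{Unique continuation from one component}\label{app:uc}

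We keep the notation of Section \ref{sec:exact}.

\begin{proposition}\label{prop:uc}
Let $\xi\in H^{-k}\times H^{-s}_0$ and $z(t)=e^{(t-\tau)\cA}\xi$. If $\int_0^\tau\langle c,z\rangle\,dt=0$ for every smooth $c\in\cU$, then $\xi$ belongs to the space $\cK$ defined in \eqref{coker}.
\end{proposition}

\begin{proof}
Write $z=(p+iq,v)$ with $p,q$ real, so that
\begin{equation}\label{pqv}
p_t=-q_{xx}+v_x,\qquad q_t=p_{xx},\qquad\cD v=p_x .
\end{equation}
We say that $v_x$ is \emph{observed} in cases (a) and (c), and that $p$ is observed in cases (b) and (c). Testing with $g=\gamma_x$ or $h=\gamma$, where $\gamma\in C_c^\infty(\mathcal Q)$, shows that the observed quantities vanish on $\mathcal Q$. We first prove that they vanish everywhere.

On the $n$-th Fourier coefficient, \eqref{pqv} is given by a skew-Hermitian $3\times3$ matrix. Its coupling part has norm $|n|$. Its eigenvalues $i\lambda$ can therefore be labelled so that the three numbers $\lambda$ lie within $|n|$ of $n^2$, $-n^2$ and $\psi_\Ai(n)$. Summing over all $n$ and all eigenvalues, we see that $\sum_{|\lambda|>R}|\lambda|^{-1}\to0$ as $R\to\infty$.

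Let $\varpi_R$ be the convolution of the uniform probability measures on the intervals $[-\pi/|\lambda|,\pi/|\lambda|]$, over all these $\lambda$ with $|\lambda|>R$. Its support shrinks to $\{0\}$ as $R\to\infty$. Its Fourier transform vanishes at each such $\lambda$ and is positive on $[-R,R]$. The convolution in time $z*\varpi_R$ is thus a finite sum of modes $e^{i(nx+\lambda t)}$, and is analytic. For large $R$ its observed quantities vanish on an open set, and hence identically. It follows that every mode with $|\lambda|\le R$ is absent from the observed quantities of $z$. As $R$ is arbitrary, they vanish on $\T\times\R$.

In case (a), $v_x=0$ and $[v]=0$ give $v=0$. Then \eqref{pqv} gives $p_x=0$ and $q_{xxx}=0$, so $p+iq$ is a constant. In case (c) we have $p=0$ in addition. In case (b), $p=0$ gives $q_t=0$ and $v_x=q_{xx}$, so $v=q_x$. The last equation of \eqref{pqv} becomes $\partial_x(q_{xxx}+\mu q_x)=0$, and $q_{xxx}+\mu q_x$ has mean zero. In each case, $\xi\in\cK$.
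\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A. A. Agrachev and A. V. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. 7 (2005), 108--152.

\bibitem{ACMS} F. D. Araruna, E. Cerpa, A. Mercado and M. C. Santos, \emph{Internal null controllability of a linear Schr\"odinger--KdV system on a bounded interval}, J. Differential Equations 260 (2016), 653--687.

\bibitem{Bo} J. Bourgain, \emph{Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations, I and II}, Geom. Funct. Anal. 3 (1993), 107--156 and 209--262.

\bibitem{CG} R. de A. Capistrano-Filho and A. Gomes, \emph{Global control aspects for long waves in nonlinear dispersive media}, ESAIM Control Optim. Calc. Var. 29 (2023), Paper No. 7.

\bibitem{CP} R. de A. Capistrano-Filho and A. B. Pampu, \emph{Control results for a model of resonant interaction between short and long capillary-gravity waves}, arXiv:2104.12489.

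\bibitem{CCC} N. Carre\~no, E. Cerpa and E. Cr\'epeau, \emph{Internal null controllability of the generalized Hirota--Satsuma system}, ESAIM Control Optim. Calc. Var. 26 (2020), Paper No. 75.

\bibitem{Ch} M. Chapouly, \emph{Global controllability of a nonlinear Korteweg--de Vries equation}, Commun. Contemp. Math. 11 (2009), 495--521.

\bibitem{CXZZ} Y. Chen, S. Xiang, Z. Zhang and J.-C. Zhao, \emph{Exponential mixing for Korteweg--de Vries equation with localized noise}, arXiv:2608.01863.

\bibitem{CKSTT} J. Colliander, M. Keel, G. Staffilani, H. Takaoka and T. Tao, \emph{Sharp global well-posedness for KdV and modified KdV on $\R$ and $\T$}, J. Amer. Math. Soc. 16 (2003), 705--749.

\bibitem{Co} J.-M. Coron, \emph{Control and Nonlinearity}, Math. Surveys Monogr. 136, Amer. Math. Soc., 2007.

\bibitem{CC} J.-M. Coron and E. Cr\'epeau, \emph{Exact boundary controllability of a nonlinear KdV equation with critical lengths}, J. Eur. Math. Soc. 6 (2004), 367--398.

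\bibitem{CL} J.-M. Coron and P. Lissy, \emph{Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components}, Invent. Math. 198 (2014), 833--880.

\bibitem{DGL} B. Dehman, P. G\'erard and G. Lebeau, \emph{Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface}, Math. Z. 254 (2006), 729--749.

\bibitem{GHM} N. E. Glatt-Holtz, D. P. Herzog and J. C. Mattingly, \emph{Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations}, Ann. PDE 4 (2018), Paper No. 16.

\bibitem{Ka} T. Kato, \emph{On the Cauchy problem for the (generalized) Korteweg--de Vries equation}, in Studies in Applied Mathematics, Adv. Math. Suppl. Stud. 8, Academic Press, 1983, 93--128.

\bibitem{La} C. Laurent, \emph{Global controllability and stabilization for the nonlinear Schr\"odinger equation on an interval}, ESAIM Control Optim. Calc. Var. 16 (2010), 356--379.

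\bibitem{LRZ} C. Laurent, L. Rosier and B.-Y. Zhang, \emph{Control and stabilization of the Korteweg--de Vries equation on a periodic domain}, Comm. Partial Differential Equations 35 (2010), 707--744.

\bibitem{Mi} R. M. Miura, \emph{Korteweg--de Vries equation and generalizations. I. A remarkable explicit nonlinear transformation}, J. Math. Phys. 9 (1968), 1202--1204.

\bibitem{NX} J. Niu and S. Xiang, \emph{Small-time global controllability of NLS on torus with localized internal control}, arXiv:2612.33071.

\bibitem{RZ} D. L. Russell and B.-Y. Zhang, \emph{Exact controllability and stabilizability of the Korteweg--de Vries equation}, Trans. Amer. Math. Soc. 348 (1996), 3643--3672.

\bibitem{Tao} T. Tao, \emph{Nonlinear Dispersive Equations: Local and Global Analysis}, CBMS Reg. Conf. Ser. Math. 106, Amer. Math. Soc., 2006.

\end{thebibliography}

\end{document}
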